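\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}{Example}

\newcommand{\coll}{\mathcal{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dlow}{\mu_{\text{low}}}

\title{A Short Proof of the Density Theorem for Language Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model should produce only valid text, and it should also cover a good share of the valid text. Both goals can be made precise in the framework of \emph{language generation in the limit}, where an adversary lists an unknown language $K$ from a countable collection and an algorithm must eventually reply only with new strings of $K$. Kleinberg and Wei proved that the replies can always have lower density at least $1/8$ in $K$. They later reached the optimal constant $1/2$, and Cai, Li, Shen, Wang, and Zhang simplified the argument. Each of these proofs follows a changing hypothesis for $K$ and accounts for the losses incurred when it is refuted.

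We give a self-contained proof of the bound $1/2$ that takes less than a page. The algorithm keeps no hypothesis. Every candidate language that is still consistent may veto the strings outside it, but only above a threshold fixed in advance, and the algorithm outputs the smallest surviving string. It makes finitely many membership queries per step and needs no other access to the languages. The method also covers partial enumeration, and it extends to collections in which every language has its own ordering.
\end{abstract}

\section{Introduction}

Large language models learn to write new text from examples alone. One way to study this ability, apart from any particular architecture, is through a game that goes back to Gold and Angluin \cite{Angluin,Gold}. An adversary selects a language $K$ from a known countable collection and reveals its strings one at a time. Gold and Angluin asked the learner to name $K$, which is impossible in general. Kleinberg and Mullainathan \cite{KM} asked only that the learner eventually produce unseen strings of $K$, and they proved that this task, \emph{generation in the limit}, is possible for every countable collection.

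\subsection{Breadth, validity, and density}

An algorithm can be \emph{valid} in this sense while having almost no \emph{breadth}: its outputs may form a negligible part of $K$. Kleinberg and Wei \cite{KW25} proposed measuring breadth by the lower density of the outputs in $K$. Their main theorem \cite[Theorem 6.12]{KW25} states that a valid algorithm can always attain lower density $1/8$. They also noted that no deterministic algorithm can guarantee more than $1/2$, since the adversary competes for the same strings, and in \cite{KW26} they attained $1/2$.

The simplest proof we know of is the \emph{patient-scope} argument of Cai, Li, Shen, Wang, and Zhang \cite[Section 3]{CLSWZ}. Like the two proofs before it, it moves a hypothesis along a descending chain of languages. The hypothesis must go down the chain to ensure validity, and it must come back up to ensure breadth. In \cite{KW25} this motion is managed by dynamic trees, fallback lists, and tokens, and in \cite{KW26} by reserved batches of strings. In \cite{CLSWZ} it is managed by a scope that grows after exponentially long waits and shrinks through a backtracking routine. All three analyses then charge the strings lost at a refutation to work done earlier in the run. This suggests a question.

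\medskip
\noindent\textbf{Question ($\ast$)}
\begin{quote}
\emph{Can the density theorem be proved without maintaining a hypothesis, and without analyzing how the algorithm's state evolves?}
\end{quote}

We show that it can. Our algorithm remembers only which strings each player has produced. There is no chain of critical languages, no waiting, and no backtracking, and the charging lemma is replaced by the observation that a language can be refuted only once.

\subsection{Further Related Work}

Several ingredients below come from earlier work. Scanning the consistent languages in order, and intersecting with each one unless too little would remain, is the greedy method of Charikar and Pabbaraju \cite{CP}; see also \cite{KPR,KW26}. Working in a finite initial segment, so that membership queries suffice, goes back to \cite{KM}. Pairing a string of the adversary with the preceding output is done in \cite{KW25}. Our final count has the same outline as that of \cite{CLSWZ}, which is the closest work to ours: every missed string is either paired in this way or refutes a language, and only logarithmically many are of the second kind.

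What we add is the rule that decides when a language is obeyed. It depends on the \emph{position of the string under consideration}, where the earlier rules depend on elapsed time and on the history of the run. With this rule the logarithmic bound is immediate.

The more demanding notion of lower Banach density does depend on the structure of the collection \cite{KWlocal}. We do not treat it here, nor the index-based results of \cite{KW25}.

\section{Overview of Results}

\subsection{Formal Definition of Generation and Density}

Following \cite{KW25}, we identify the ordered set of all strings with $\N=\{1,2,\dots\}$. A \emph{language} is an infinite subset of $\N$. We write $[n]=\{1,\dots,n\}$, and $L[N]$ for the set of the first $N$ strings of a language $L$.

\begin{dfn}[Generation in the limit]
Let $\coll=\{L_1,L_2,\dots\}$ be a list of languages. (Repetitions are allowed, so finite collections are included.) The adversary secretly picks $K=L_z$ and an enumeration $w_1,w_2,\dots$ of all of $K$, possibly with repetitions. At time $t$ the algorithm has seen $w_1,\dots,w_t$, and it outputs a string $o_t$ that is \emph{unused}, meaning different from $w_1,\dots,w_t$ and from $o_1,\dots,o_{t-1}$. The algorithm \emph{generates in the limit} if, for every such $K$ and enumeration, there is a time $t^*\ge 1$ such that $o_t\in K$ for all $t\ge t^*$.
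\end{dfn}

\begin{dfn}[Lower density]
For a set $A$ of strings, let
\[
\dlow(A,K)=\liminf_{N\to\infty}\frac{|A\cap K[N]|}{N}.
\]
\end{dfn}

Throughout, $O=\{o_1,o_2,\dots\}$ is the set of outputs. A language is \emph{consistent} at time $t$ if it contains $w_1,\dots,w_t$. A \emph{membership query} asks whether $x\in L_i$ for a given $x$ and $i$.

\subsection{The density guarantee}

\begin{thm}\label{thm:main}
There is a deterministic algorithm that, for every countable collection $\coll$, generates in the limit and satisfies $\dlow(O,K)\ge 1/2$ for every $K\in\coll$ and every enumeration of $K$. It accesses $\coll$ only through finitely many membership queries per step.
\end{thm}

This contains both the lower density theorem and the upper density theorem of \cite{KW25}, with the optimal constant of \cite{KW26}. The last sentence is a by-product. The algorithms of \cite{CLSWZ,KW25,KW26}, as stated there, test inclusions between infinite languages or test whether intersections are infinite.

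\paragraph{Proof idea.}
Validity tolerates finitely many errors, and outputs never repeat. So we may ignore what $L_i$ says about the strings up to a threshold $n_i$, however large: if $L_i$ is the true language, this costs at most $n_i$ errors. Now suppose that we pass over a string $x$ because a consistent language $L_i$ excludes it, and that the adversary takes $x$ on its next move. Then $L_i$ is refuted and never troubles us again. If the thresholds grow quickly, only $\log_2N$ languages have any say about the first $N$ strings of $K$, so at most $\log_2 N$ of those strings are lost in this way. Each time the adversary gains any other string, we have just taken a smaller one.

Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:ext} gives two extensions, which Theorem~\ref{thm:main} does not need.

\section{Lower density guarantee}\label{sec:main}

\subsection{Motivating example}

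\begin{example}
The following collection is from \cite{KW25}. Let $L_1=\N$, and let $L_i=[i]\cup\{100,200,300,\dots\}$ for $i\ge2$. Suppose that $K=\N$ and $w_t=t$. At time $t\ge 2$ the language $L_t$ is consistent, so an algorithm that obeys every consistent language among the first $t$ outputs only multiples of $100$. If instead each $L_i$ is obeyed only on strings above $2^i$, the algorithm is free to output $t+1$ at every time $t$. Had the true language been $L_i$, this freedom would have caused at most $2^i$ errors.
\end{example}

In general $K$ may be very sparse in $\N$, so the thresholds have to be measured inside the languages.

\subsection{Setup: Thresholds and vetoes}

\begin{dfn}\label{def:veto}
Let $n_i$ be the least integer such that each of $L_1,\dots,L_i$ has at least $2^i$ strings in $[n_i]$. We say that $L_i$ \emph{vetoes} the string $x$ at time $t$ if $L_i$ is consistent at time $t$ and $x\notin L_i\cup[n_i]$.
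\end{dfn}

\noindent\textbf{Algorithm.} At time $t$:
\begin{enumerate}
\item Take the unused strings in $[n_t]$ as candidates.
\item For $i=1,\dots,t$ in turn, delete the candidates that $L_i$ vetoes, unless this would leave none.
\item Output the smallest remaining candidate.
\end{enumerate}
At most $2t-1<2^t\le n_t$ strings are used, so Step 1 supplies a candidate and the output is well defined. Since the languages are infinite, finitely many membership queries determine $n_1,\dots,n_t$ and all the vetoes in Step 2.

\subsection{Proof of Theorem \ref{thm:main}}

Fix $K=L_z$ and an enumeration of it.

\begin{claim}[Validity]\label{claim:valid}
There is a time $t^*$ such that $o_t\in K$ for all $t\ge t^*$.
\end{claim}

\begin{proof}
A language that does not contain $K$ eventually becomes inconsistent. So for all sufficiently large $t\ge z$, every consistent language among $L_1,\dots,L_z$ contains $K$. Fix such a $t$. Since $K$ has at least $2^t$ strings in $[n_t]$, some $y\in K$ is a candidate. None of $L_1,\dots,L_z$ vetoes $y$. Hence the deletion for $i=z$ leaves $y$ in place and is carried out. As $L_z=K$ is consistent, this gives $o_t\in K\cup[n_z]$. The outputs are distinct, so only finitely many of them lie in $[n_z]$.
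\end{proof}

\begin{claim}[Density]\label{claim:dense}
For every $N\ge 2^z$ we have $\;|K[N]\setminus O|\le t^*+|K[N]\cap O|+\log_2N$.
\end{claim}

\begin{proof}
For $x\in K[N]\setminus O$, let $t(x)\ge0$ be the least $t$ with $w_{t+1}=x$. The map $x\mapsto t(x)$ is injective, so at most $t^*$ strings have $t(x)<t^*$. Take any other $x$, and put $t=t(x)$. Then $x$ is unused at time $t$, and $o_t\in K\setminus\{x\}$.

\smallskip
\emph{Case 1: $o_t<x$.} Then $o_t\in K[N]\cap O$. Since $x\mapsto o_{t(x)}$ is injective, at most $|K[N]\cap O|$ strings fall in this case.

\smallskip
\emph{Case 2: $x<o_t$.} Then $x\le n_t$, so $x$ was a candidate at time $t$. It must have been deleted, so some $L_i$ vetoed it. Thus $w_1,\dots,w_t\in L_i$ and $w_{t+1}=x\notin L_i$. In other words, $x$ is the first string of the enumeration outside $L_i$, and so $i$ determines $x$. Moreover $2^i<N$. This is clear if $i<z$. If $i\ge z$, then $x>n_i$ shows that at least $2^i$ strings of $K$ precede $x\in K[N]$. Hence at most $\log_2N$ strings fall in this case.
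\end{proof}

Adding $|K[N]\cap O|$ to both sides in Claim~\ref{claim:dense} and rearranging gives
\[
|K[N]\cap O|\ \ge\ \frac{N-\log_2N-t^*}{2}\qquad\text{for all }N\ge 2^z.
\]
Therefore $\dlow(O,K)\ge1/2$, and Theorem~\ref{thm:main} is proved. \qed

\section{Two extensions}\label{sec:ext}

In this section, as in \cite{KW25}, an algorithm may be any function of $\coll$ and the history. We make no claim about membership queries.

\subsection{Partial enumeration}

The same two claims prove the more general theorem of Kleinberg and Wei \cite[Theorem 1.6]{KW26}.

\begin{thm}
There is an algorithm that generates in the limit from $K$ even when the adversary enumerates only an infinite subset $C\subseteq K$, and that satisfies $\dlow(O,K)\ge\frac12\dlow(C,K)$.
\end{thm}

\begin{proof}
In Step 1, take all unused strings as candidates. For large $t$, every consistent language among $L_1,\dots,L_z$ contains $C$, so the proof of Claim~\ref{claim:valid} applies with $y$ any unused string of $C$. The proof of Claim~\ref{claim:dense}, applied to the strings of $(C\cap K[N])\setminus O$, bounds their number by $t^*+|K[N]\cap O|+\log_2N$. Hence $|C\cap K[N]|\le t^*+2|K[N]\cap O|+\log_2N$ for all $N\ge2^z$.
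\end{proof}

\subsection{A separate ordering for each language}

We return to full enumeration. In \cite{KW25} the orderings of different languages are required to agree on common strings. This requirement can be dropped. Suppose that each $L_i$ comes with an arbitrary listing of its own, and let $L_i[N]$ and $\dlow(\cdot,L_i)$ refer to that listing.

\begin{thm}\label{thm:orders}
In this setting there is a deterministic algorithm that generates in the limit and satisfies $\dlow(O,L_z)\ge1/2$ for every index $z$ such that $L_z=K$ as a set.
\end{thm}

By listing each language once for each ordering, we obtain density $1/2$ simultaneously for countably many orderings of the strings. The case of finitely many is due to Cai et al.\ \cite[Theorem 5.2]{CLSWZ}. For the proof we keep the vetoes and replace Step 3 by a standard potential argument in the style of Erd\H{o}s and Selfridge \cite{ES} and Beck \cite{Beck}.

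\begin{proof}
Replace $[n_i]$ by the finite set $P_i=L_1[2^i]\cup\dots\cup L_i[2^i]$, both in the definition of a veto and in Step 1. Let $R_t$ be the finite nonempty set of candidates left after Step 2. The proof of Claim~\ref{claim:valid} shows that $R_t\subseteq K\cup P_z$ for all large $t$. So any rule for choosing $o_t\in R_t$ generates in the limit.

Call a time $s\ge1$ \emph{fair} if $w_{s+1}\in R_s$. For integers $j,M\ge1$, put $\lambda_M=1/(2\sqrt M)$ and
\[
W_t(j,M)=\frac{1}{2^jM^2}\prod_{\text{fair }s<t}\Bigl(1+\lambda_M\bigl(\mathbf 1\{w_{s+1}\in L_j[M]\}-\mathbf 1\{o_s\in L_j[M]\}\bigr)\Bigr).
\]
These weights are positive and are known at time $t$. Let $o_t$ be a string $x\in R_t$ that maximizes
\[
\sigma_t(x)=\sum_{(j,M):\ x\in L_j[M]}\lambda_MW_t(j,M).
\]
The total weight starts at $\pi^2/6<2$. From time $t$ to time $t+1$ it changes by $\sigma_t(w_{t+1})-\sigma_t(o_t)\le0$ if $t$ is fair, and it is unchanged otherwise. By induction, all these sums converge and every weight stays below $2$.

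Fix $z$ with $L_z=K$, and fix $N\ge2^z$. Let $a$ be the number of fair times $s$ with $w_{s+1}\in L_z[N]$, and let $b$ be the number with $o_s\in L_z[N]$. At a fair time both strings are unused, so $a\le N$ and $b\le|L_z[N]\cap O|\le N$. We apply the inequality $\ln(1+u)\ge u-u^2$, valid for $|u|\le 1/2$, to the factors of $W_t(z,N)$ for large $t$. This gives
\[
\lambda_N(a-b)-2N\lambda_N^2\le\ln(2^{z+1}N^2),
\qquad\text{and so}\qquad
a\le|L_z[N]\cap O|+\sqrt N\bigl(1+2\ln(2^{z+1}N^2)\bigr).
\]

Finally, take $x\in L_z[N]\setminus O$, with $t=t(x)$ as in Claim~\ref{claim:dense}. At most $a$ such strings have $t$ fair. For each of the others, either $t=0$, or $x\notin P_t$, or some $L_i$ vetoed $x$ at time $t$. In the last case $x\notin P_i$, and $i$ determines $x$ as before. Since $L_z[N]\subseteq P_k$ for every $k\ge\log_2N$, these three cases account for at most $1+2\log_2N$ strings. Thus
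\[
|L_z[N]\setminus O|\le a+1+2\log_2N\le|L_z[N]\cap O|+o(N),
\]
which proves the theorem.
\end{proof}

\section{Concluding Remarks and Open Questions}

The density theorem rests on two facts: each candidate language can safely be ignored on a finite set, and each is refuted at most once. How the candidate languages contain or overlap one another plays no part in the count.

We close with two questions. First, replacing $2^i$ in Definition~\ref{def:veto} by a faster growing sequence makes the term $\log_2N$ in Claim~\ref{claim:dense} grow as slowly as we like. Can some algorithm replace it by a constant depending on the instance? Second, Cai et al.\ \cite{CLSWZ} show that a randomized algorithm can reach density $1-1/e$ against an oblivious adversary, for finitely many orderings at once. Does a suitable random choice among the surviving candidates achieve this too, and does it extend to countably many orderings?

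\end{document}
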